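# Optimal Approximation of Max-2SAT with Cardinality Constraint in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Max-2SAT-CC, at most $K$ of the $n$ variables of a weighted 2-CNF formula may be set to one. We give a randomized algorithm with expected approximation ratio $\alpha(K/n)-\epsilon$ that uses $O(N)+2^{\mathrm{poly}(1/\epsilon)}K\log^2(K+1)$ real operations on inputs of length $N$. The function $\alpha$ is explicit. It is about $0.929$ up to $K/n\approx0.365$, increases strictly to about $0.940$ at $K/n=\frac12$, and is constant from there on. Under the Unique Games Conjecture, the ratio is optimal for every rational value of $K/n$. Earlier algorithms needed time $n^{\mathrm{poly}(1/\epsilon)}$ to come within $\epsilon$ of the two extreme values.

## 1 Introduction

An instance of Max-2SAT-CC consists of nonnegatively weighted clauses of length at most two over variables $\xi_1,\dots,\xi_n$, together with an integer $1\le K\le n$. The task is to satisfy as much weight as possible while setting at most $K$ variables to one. In the *exact variant*, precisely $K$ ones are required. Without negations, the problem is Max $K$-Vertex Cover. We call $K/n$ the *density*.

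For clauses of any length, Sviridenko [16] achieved the ratio $1-1/e$, which matches a hardness result of Feige [7]. Bläser and Manthey [5] reached $0.6603$ for clauses of length two. They also gave a greedy algorithm with ratio $\frac12$ and running time $O(N\log N)$. Hofmeister [9] raised the ratio to $\frac34$.

The best known ratios come from the Lasserre hierarchy and need time $n^{\mathrm{poly}(1/\epsilon)}$. The algorithm of Raghavendra and Tan [14] achieves about $0.929$ (see [4], and Manurangsi [11] for small $K$). At density $\frac12$, Austrin, Benabbas, and Georgiou [3] obtained the ratio $\alpha_{\mathrm{LLZ}}\approx0.9401$ of Lewin, Livnat, and Zwick [10] for unconstrained Max-2SAT.

We call a task *UG-hard* if it is NP-hard under the Unique Games Conjecture. (A proof of the conjecture has been announced in [12].) Beating $\alpha_{\mathrm{LLZ}}$ for Max-2SAT is UG-hard, by work of Austrin [2] and a computer-assisted proof of his simplicity conjecture by Brakensiek, Huang, and Zwick [6].

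The work closest to ours is that of Austrin and Stanković [4]. They proved UG-hardness of Max-2SAT-CC beyond a constant $\alpha_0\approx0.929$, attained at density about $0.365$, and observed numerically that $\alpha_0$ agrees with the ratio of [14]. Between the densities $0.365$ and $\frac12$, a gap remained.

### 1.1 New Results

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\Gamma_\rho(X,Y)$ be the probability that two standard normal variables with correlation $\rho$ lie below $\Phi^{-1}(X)$ and $\Phi^{-1}(Y)$, respectively. For $0<p<1$, put
$$r_p=\frac{\min\{p,1-p\}}{\max\{p,1-p\}},\qquad g_p(P)=1-\Gamma_{-r_p}(1-P,1-P).$$
Let $g_1(P)=P$ and $\omega(p)=\min\{2p,1\}$. For $0<q\le\frac12$, define
$$\alpha(q)=\max_{0\le\eta\le1}\ \inf_{0<p\le1}\ \frac{g_p\big((1-\eta)p+\eta q\big)}{\omega(p)},\tag{1}$$
and let $\alpha(q)=\alpha(\frac12)$ for $q>\frac12$. The maximum exists by upper semicontinuity, and $\alpha$ is clearly nondecreasing. The choice $\eta=0$ gives the constant $\alpha_0=\min_p g_p(p)/\omega(p)$. Let $q^\star$ be the largest $p$ attaining this minimum; numerically, $q^\star\approx0.365$ [4].

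Our main result (Theorem 1) is a randomized algorithm with expected ratio $\alpha(K/n)-\epsilon$ and running time $O(N)+2^{\mathrm{poly}(1/\epsilon)}K\log^2(K+1)$. It improves on earlier work in three ways.

- **Running time.** For fixed $\epsilon$, it is nearly linear for every $K$. It is within a logarithmic factor of the time that the greedy algorithm of [5] needs for the ratio $\frac12$.
- **Ratio.** The function $\alpha$ increases strictly from $\alpha_0$ to $\alpha_{\mathrm{LLZ}}$ on $[q^\star,\frac12]$ (Lemma 8).
- **Optimality.** Beating $\alpha(q)$ is UG-hard at every rational density $q$ (Theorem 2). In particular, the threshold over all instances is exactly $\alpha_0$.

The analysis needs no computer search. Its only numerical inputs are a few values of explicit functions.

## 2 An $(\alpha(K/n)-\epsilon)$-Approximation Algorithm for Max-2SAT-CC

We count operations on reals, including evaluations of $\Phi$ and random draws, at unit cost. It suffices to obtain the ratio $\alpha(K/n)-O(\epsilon)$ for small $\epsilon$. We treat the exact variant at the same time. There we assume $K\le n/2$, negating all variables if necessary. Fix $\gamma=\Theta(\epsilon^{24})$ such that $J=1/\gamma$ is an integer.

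The algorithm is shown in Figure 1. It solves a basic semidefinite relaxation repeatedly. In each round it guesses the projection of an optimum assignment onto the space spanned by the earlier solutions. A suitable average of these solutions is almost uncorrelated, so the number of ones is concentrated when we round it.

> **Approx**$(C,K,\epsilon)$
>
> Input: weighted clause set $C$, integer $K$, and $\epsilon>0$.
> Output: a feasible assignment.
>
> 1. Shrink the instance (Section 2.1).
> 2. Branch over all multiples $\vartheta\in[0,1]$ of $\gamma$. Let $V_1$ be the span of $(1,\dots,1)$.
> 3. For $j=1,\dots,J^2$: branch over all $\mathbf t$ in a net of the unit ball of $V_j$, solve the relaxation for $(\vartheta,V_j,\mathbf t)$, and enlarge $V_j$ to $V_{j+1}$ (Sections 2.2 and 2.3).
> 4. For each block of $J$ consecutive rounds and each multiple $\eta\in[0,1]$ of $\gamma$: merge the solutions of the block and round with parameter $\eta$ (Section 2.4).
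> 5. Return the assignment that is best for the shrunken instance.

**Fig. 1.** The approximation algorithm

### 2.1 Shrinking the Instance

The following exchange argument extends one of Manurangsi [11] to negated variables. Panolan and Yaghoubizade [13] give a related kernel.

**Lemma 1.** *In time $O(N)$, we can fix all but at most $4K/\epsilon$ variables to zero while losing at most a $10\epsilon$ fraction of the optimum $\mathrm{Opt}$.*

*Proof.* Let $L=\lceil K/\epsilon\rceil$, and assume $n>2L$. Let $W$ be the weight of the clauses containing a negation. Then $W\le2\,\mathrm{Opt}$, as shown by the all-zero assignment or, in the exact variant, by a random feasible one.

Let $T_1$ contain the $L$ variables of largest weighted degree in these clauses. Let $T_2$ contain the $L$ variables outside $T_1$ of largest weighted degree in the other, *positive*, clauses. Let $\Delta$ be the smallest such degree in $T_2$. We keep $T_1\cup T_2$, which we find by linear-time selection.

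Let $S$ be the set of ones of an optimum, $S_0=S\cap(T_1\cup T_2)$, and $j=|S\setminus S_0|$. Add $j$ independent uniform draws from $T_2$ to $S_0$, and then fill up from $T_2$ to size $|S|$. Compared with $S$, at most $2K$ variables change, none of them in $T_1$. So the clauses with a negation lose at most $2K\cdot2W/L\le8\epsilon\,\mathrm{Opt}$.

Let $f$ denote the satisfied weight of positive clauses. Then $f(S)\le f(S_0)+j\Delta$. A clause with $i\le 2$ variables in $T_2$ is hit by a draw with probability at least $(1-\epsilon)ij/L$. The weighted sum of $i$ over the positive clauses missed by $S_0$ is at least $L\Delta-2f(S_0)$. Hence the new expected value of $f$ is at least $(1-2\epsilon)f(S_0)+(1-\epsilon)j\Delta\ge(1-2\epsilon)f(S)$. □

This step can only increase the density. From now on, $n\le4K/\epsilon$. We discard constant clauses and scale the total weight to one. For $n\ge2$, a random set of $\min\{K,\lfloor n/2\rfloor\}$ ones shows that $\mathrm{Opt}\ge\epsilon/4$. Thus we can afford additive errors of $O(\epsilon^2)$.

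Next we sample $m=n/\gamma^3$ clauses according to their weights and give each sample weight $1/m$. This takes time $O(N+m)$ with the alias method. By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ no assignment changes its value by more than $\gamma$. Below, $\mathrm{Opt}$ refers to the sampled instance. If $n<1/\gamma$, we try all assignments.

### 2.2 Solving the Relaxation

We encode one as $+1$ and zero as $-1$. Let $\xi^\star\in\{\pm1\}^n$ be an optimum. For a family $y=(y_1,\dots,y_n)$ of numbers or vectors, we write $\|y\|^2=\frac1n\sum_i|y_i|^2$.

The relaxation has vectors $u_0,\dots,u_n$ with Gram matrix $U$. The literal $\xi_i$ has the vector $u_i$, and its negation has $-u_i$. A clause with literal vectors $u',u''$ (equal for a unit clause) has four *local probabilities* $\frac14\langle u_0\pm u',u_0\pm u''\rangle$. The one with two minus signs is called $z$. It stands for the probability that the clause is false.

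Let $V\subseteq\mathbb R^n$ be a subspace with orthogonal projection $\Pi_V$, and let $\mathbf t\in V$ with $\|\mathbf t\|\le1$. Let $\mu_0=\frac13$ and $\mu_i=\frac1{3n}+\frac{\deg(i)}{6m}$, where unit clauses count twice. Then $\sum_i\mu_i=1$. The *defect* $F(U)$ is the sum of four nonnegative terms:

1. $\sum_i\mu_i|U_{ii}-1|$;
2. the average, over all clauses, of the sum of the negative parts of the local probabilities;
3. the amount by which the average of $1-z$ falls short of $\vartheta$;
4. $\|\Pi_Vu-\mathbf t\otimes u_0\|^2$, where $\Pi_V$ acts on each coordinate of $u=(u_1,\dots,u_n)$.

If $\vartheta\le\mathrm{Opt}$, then $\xi^\star$, with $u_0=1$, has defect $\|\Pi_V\xi^\star-\mathbf t\|^2$. We minimize $F$ with matrix multiplicative weights and random projections, following Arora and Kale [1] and Steurer [15].

**Lemma 2.** *There is a $\zeta=\Theta(\gamma^2)$ with the following property. If some unit vectors have defect at most $\zeta$, then with probability at least $1-\gamma^3$ we find unit vectors in dimension $D=\lceil\zeta^{-2}\rceil$ with defect at most $\gamma$. The running time is $\mathrm{poly}(1/\gamma,\dim V)\cdot n\log^2n$.*

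*Proof.* Let $\mathcal U=\{U\succeq0:\sum_i\mu_iU_{ii}=1\}$ and $\Omega=\mathrm{diag}(\mu_i^{-1/2})$. The function $F$ is a maximum of affine *pieces* $\langle G,U\rangle+\text{const}$. By the choice of $\mu$, all symmetric matrices $G$ that occur satisfy $\|\Omega G\Omega\|_{\mathrm{op}}=O(1)$.

For $j=1,\dots,T=\lceil\zeta^{-2}\ln(n+1)\rceil$, put
$$W_j=\exp\Big(-\zeta\sum_{i<j}\Omega G_i\Omega\Big),\qquad U_j=\Omega W_j\Omega/\operatorname{tr}W_j .$$
The regret bound of [1] states that $\frac1T\sum_j\langle G_j,U_j-U^\star\rangle\le O(\zeta)$ for all $U^\star\in\mathcal U$, however the pieces $G_j$ are chosen.

To choose $G_j$, multiply $\Omega W_j^{1/2}$ by an $(n+1)\times D$ matrix of independent standard normal entries. Let $\hat U_j$ be the Gram matrix of the rows, scaled to lie in $\mathcal U$. Take a piece that attains $F(\hat U_j)$.

For the analysis, let $\tilde U_j$ be the same Gram matrix scaled by $1/(D\operatorname{tr}W_j)$. For fixed $y,y'$, a variance computation gives
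$$\mathbb E\,\big|y^{\mathsf T}(\tilde U_j-U_j)y'\big|\le\sqrt{2/D}\,\sqrt{y^{\mathsf T}U_jy\cdot y'^{\mathsf T}U_jy'} .$$
Every piece combines, with coefficients in $[-1,1]$, the same weighted bilinear forms that define $F$. Over these forms, the right-hand sides sum to $O(\zeta)$, because $U_j\in\mathcal U$. Hence $\mathbb E\max_G|\langle G,\tilde U_j-U_j\rangle|=O(\zeta)$. Moreover, $\tilde U_j=\nu\hat U_j$ with $\mathbb E|\nu-1|=O(\zeta)$, and $|\langle G,\hat U_j\rangle|=O(1)$. So the same estimate holds for $\hat U_j$.

Let $U^\star$ be the assumed solution. Since $F(\hat U_j)\le F(U^\star)+\langle G_j,\hat U_j-U^\star\rangle$, we obtain $\mathbb E\min_jF(\hat U_j)=O(\zeta)$. By Markov's inequality, $O(\log(1/\gamma))$ repetitions give defect $O(\zeta)$ with the required probability. Normalizing the vectors moves them by $O(\zeta)$ in $\mu$-weighted mean square. By Cauchy–Schwarz, this changes every piece by $O(\sqrt\zeta)$. A suitable $\zeta=\Theta(\gamma^2)$ gives defect at most $\gamma$.

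The exponent in $W_j$ has norm $O(\zeta^{-1}\log n)$. We may therefore replace $W_j^{1/2}$ by a Taylor polynomial of degree $O(\zeta^{-1}\log n)$ whose square is within a factor $1\pm\zeta$ of $W_j$. This changes each $\langle G,U_j\rangle$ by $O(\zeta)$. The exponent is a matrix with $O(m)$ nonzero entries plus a multiple of one fixed matrix of rank at most $\dim V$. Applying it to a vector takes time $O(m+n\dim V)$, which gives the running time. □

### 2.3 Removing Global Correlation

In round $j$, the vector $\mathbf t$ ranges over a $\sqrt\zeta$-net of the unit ball of $V_j$. We view the resulting vectors $u_1^j,\dots,u_n^j$ as the rows of an $n\times D$ matrix $u^j$. The space $V_{j+1}$ is spanned by $V_j$ and the columns of $u^j$.

To *merge* a block of $J$ rounds, we put $u_i=J^{-1/2}\bigoplus_ju_i^j$ for $0\le i\le n$. These are unit vectors, and their Gram matrix is the average over the block. The next proof is an energy argument of the kind used for weak regularity [8].

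**Lemma 3.** *With probability $1-O(\gamma)$, some branch and some block yield merged vectors with the following properties.*

(a) *The average of $1-z$ is at least $\mathrm{Opt}-2\gamma$, and the second term of the defect is at most $\gamma$.*

(b) $\big|\frac1n\sum_{i=1}^n(\langle u_i,u_0\rangle-\xi^\star_i)\big|\le2\sqrt\gamma$.

(c) $\frac1n\sum_{i=1}^n\langle u_i,w\rangle^2\le16\gamma$ *for every unit vector $w\perp u_0$.*

*Proof.* Let $s_j=\Pi_{V_j}\xi^\star$. Follow the branch with $\mathrm{Opt}-\gamma<\vartheta\le\mathrm{Opt}$ and $\|\mathbf t-s_j\|^2\le\zeta$ in every round. With probability at least $1-J^2\gamma^3=1-\gamma$, all calls of Lemma 2 on this branch succeed. Then (a) holds for every block, by convexity.

Let $y^j=u^j-\Pi_{V_j}u^j$. The fourth term of the defect gives
$$\|u^j-s_j\otimes u_0^j-y^j\|\le2\sqrt\gamma .$$
Since $(1,\dots,1)\in V_j$, this proves (b).

The spaces $V_j$ are nested and $\|\xi^\star\|=1$. So one of the $J$ disjoint blocks satisfies $\|s_j-s\|^2\le\gamma$ throughout, where $s$ is its first projection. For this block, $\|u-s\otimes u_0-y\|\le3\sqrt\gamma$ with $y=J^{-1/2}\bigoplus_jy^j$.

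The columns of $y^j$ lie in $V_{j+1}\cap V_j^\perp$. These spaces are mutually orthogonal, and $\|y^j\|\le1$. Hence $\|yw\|^2\le1/J=\gamma$ for every unit vector $w$. For $w\perp u_0$ we get $\|uw\|\le4\sqrt\gamma$, which is (c). □

### 2.4 The Rounding Procedure

Let $q=\min\{K/n,\frac12\}$, and write $\sigma_x=\sqrt{x(1-x)}$. Decompose
$$u_i=(2p_i-1)u_0+2\sigma_{p_i}w_i$$
with a unit vector $w_i\perp u_0$.

Draw a standard normal vector $\mathbf g$. If $\sigma_{p_i}\ge\gamma^{1/4}$, let $\chi_i=\langle\mathbf g,w_i\rangle$. Otherwise, let $\chi_i$ be an independent standard normal variable. Set $\xi_i$ to one if and only if
$$\Phi(\chi_i)\le(1-\eta)p_i+\eta q .$$
Finally, *repair* the assignment: if there are too many ones, reset a uniformly random subset of them so that $K$ remain. In the exact variant, treat too few ones in the same way.

The thresholds for $\eta=0$ are those of [14]. For $q=\frac12$ they are those of [3, 10].

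A *configuration* is a triple $(x,y,\rho)\in[0,1]^2\times[-1,1]$, with $\rho=0$ if $\sigma_x\sigma_y=0$, such that
$$z=xy+\rho\sigma_x\sigma_y\quad\text{satisfies}\quad\max\{0,x+y-1\}\le z\le\min\{x,y\}.$$
It describes two literals that are false with probabilities $x$ and $y$, and both false with probability $z$. Following [2], it is *simple* if $x=y\in(0,1)$ and $z=\max\{0,2x-1\}$.

Let $\eta$ attain the maximum in (1), and put
$$\alpha=\alpha(q),\qquad\delta=1-\alpha,\qquad a=\eta(1-q),\qquad b=\eta q,\qquad c=1-a-b .$$
The case $p=1$ of (1) gives $b\le a\le\delta$. Therefore
$$a+cx\le\delta+\alpha x\qquad(0\le x\le1).\tag{2}$$
The cases $p=1-x<1$ of (1) say that the next inequality holds for simple configurations. Section 3 proves it for all others.

**Lemma 4.** *Every configuration satisfies $\Gamma_\rho(a+cx,a+cy)\le\delta+\alpha z$.*

### 2.5 Analysis of the Approximation Ratio and Running Time

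Consider the vectors of Lemma 3. We may assume that the algorithm uses the optimal $\eta$. Indeed, moving $\eta$ by $\gamma$ changes each variable with probability at most $\gamma$ before the repair.

Suppose that a literal is false with probability $x$ in the relaxation. Before the repair, it is false with probability $a+cx$ if it is positive, and with probability $b+cx\le a+cx$ if it is negative. There are three kinds of clauses.

- A unit clause fails with probability at most $\delta+\alpha z$, by (2).
- If a clause has an independently rounded variable, then $|z-xy|\le\gamma^{1/4}$. Lemma 4 with $\rho=0$ bounds its failure probability by $\delta+\alpha z+\gamma^{1/4}$.
- Otherwise, the two literals are rounded with the correlation $\rho$ given by $z=xy+\rho\sigma_x\sigma_y$. Let $\nu$ be the sum of the negative parts of the local probabilities. Moving $z$ by at most $\nu$, and hence $\rho$ by at most $\nu/\sqrt\gamma$, gives a configuration. We have $|\Gamma_\rho-\Gamma_{\rho'}|\le|\arcsin\rho-\arcsin\rho'|/(2\pi)$. So the clause fails with probability at most $\delta+\alpha z+\nu+O(\sqrt\nu/\gamma^{1/4})$.

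By Lemma 3(a) and Jensen's inequality, the expected value before the repair is at least $\alpha\,\mathrm{Opt}-O(\gamma^{1/4})$.

By Lemma 3(b), the expected number of ones is at most $K+\sqrt\gamma\,n$. In the exact variant, it is also at least $K-\sqrt\gamma\,n$. By Lemma 3(c) with $w=w_j$, the absolute correlations between the $\chi_i$ sum to at most $n+2\gamma^{1/4}n^2$. Hence the number of ones has variance $O(\gamma^{1/4}n^2)$.

Suppose the repair changes $k$ variables. Then it changes any given variable with probability at most $k/K$. A satisfied clause is therefore lost with probability at most $k/K$. So the repair costs $O(\gamma^{1/8}n/K)=O(\epsilon^2)$ in expectation, which we can afford.

All spaces $V_j$ have dimension at most $1+J^2D$. Thus there are $2^{\mathrm{poly}(1/\epsilon)}$ branches, and each takes time $\mathrm{poly}(1/\epsilon)\,n\log^2n$ with $n\le4K/\epsilon$. This proves our main theorem.

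**Theorem 1.** *For every $\epsilon>0$, there is a randomized algorithm for Max-2SAT-CC that always returns a feasible assignment, achieves expected weight at least $(\alpha(K/n)-\epsilon)\,\mathrm{Opt}$, and uses*
$$O(N)+2^{\mathrm{poly}(1/\epsilon)}K\log^2(K+1)$$
*real operations. The same holds for the exact variant with $\alpha(\min\{K,n-K\}/n)$ in place of $\alpha(K/n)$, for $K<n$.* □

## 3 The Probability That a Clause Fails

This section proves Lemma 4. We use the following standard facts (see [3, 6]). With $s=\Phi^{-1}(X)$ and $t=\Phi^{-1}(Y)$,
$$\partial_X\Gamma_\rho=\Phi\Big(\frac{t-\rho s}{\sqrt{1-\rho^2}}\Big),\qquad\Gamma_\rho(1-X,1-Y)=\Gamma_\rho(X,Y)+1-X-Y.\tag{3}$$
In particular, $\Gamma_\rho(X,X)$ is convex in $X$. So each $g_p$ is concave, nondecreasing, and $2$-Lipschitz, with $g_p(1)=1$.

Further, put $M=\frac{s+t}2$, $H=\frac{s-t}2$, and
$$\psi_r=\frac1{2\pi\sqrt{1-r^2}}\exp\Big(-\frac{M^2}{1-r}-\frac{H^2}{1+r}\Big).$$
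Writing $(\cdot)_+$ for the positive part, we have
$$\Gamma_{-r}(X,Y)=XY-\int_0^r\psi_{r'}\,dr'=(X+Y-1)_++\int_r^1\psi_{r'}\,dr'.\tag{4}$$

### 3.1 Bounds on the Parameters

**Lemma 5.** $\alpha_0\ge0.925$.

*Proof.* Let $h(p)=\Gamma_{-r_p}(p,p)\le p^2$. By (3), $g_p(p)/\omega(p)$ equals $1-h(p)/(2p)$ for $p\le\frac12$, and $1-h(1-p)$ for $p\ge\frac12$. Since $h(\frac12)=0$, it suffices to show $h(p)\le0.15p$ for $0.15<p<\frac12$.

Put $\theta=1-2p\in(0,0.7)$, $r=r_p=\frac{1-\theta}{1+\theta}$, and $t=\Phi^{-1}(p)$. By (4), we need the average of $\psi$ over $[0,r]$ to be at least $(1-p)(p-0.15)$. On this interval, the average of $1/(1-r')$ is at most $1/\sqrt{1-r}$, and that of $-\frac12\ln(1-r'^2)$ is at least $r^2/6$. By Jensen's inequality, it is enough that
$$L_1(\theta):=t^2\sqrt{\frac{1+\theta}{2\theta}}\ \le\ L_2(\theta):=\frac{r^2}6-\ln\Big(\frac\pi2(1+\theta)(0.7-\theta)\Big).$$

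The function $L_2$ is convex. So is $L_1$, since $t^2$ is a series in $\theta^2,\theta^4,\dots$ with nonnegative coefficients. We may therefore compare $L_1$ with tangents of $L_2$ at the endpoints of four intervals.

| interval | tangent taken at | tangent at endpoints, at least | $L_1$ at endpoints, at most |
|---|---|---|---|
| $[0,0.14]$ | $0.1$ | $0.044,\ 0.087$ | $0,\ 0.063$ |
| $[0.14,0.3]$ | $0.22$ | $0.073,\ 0.229$ | $0.063,\ 0.219$ |
| $[0.3,0.5]$ | $0.35$ | $0.239,\ 0.627$ | $0.219,\ 0.558$ |
| $[0.5,0.7]$ | $0.5$ | $0.770,\ 1.617$ | $0.558,\ 1.184$ |

In each row, the tangent is larger at both endpoints. □

Hence $\delta\le0.075$ and $c\ge1-2\delta\ge0.85$. From now on, $X=a+cx$, $Y=a+cy$, and $d=a-b\ge0$. By bilinearity,
$$\delta+\alpha xy-XY=S_0(1-x)(1-y)+S_1(x+y-2xy)+S_2\,xy,\tag{5}$$
where $S_0=\delta-a^2$, $S_1=\delta-a+ab$, and $S_2=2b-b^2$ are nonnegative.

**Lemma 6.** *We have $d+\frac13(\delta-a)\le\delta-0.044$, and hence $d\le0.031$. Furthermore,*
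$$S_1-\tfrac14\big(\sqrt{S_2}-\sqrt{S_0}\big)^2\ge2d^2 .$$

*Proof.* Consider the simple configuration $x=y=0.6$. It has $z=0.2$, $\rho=-\frac23$, and $X=0.6+(2a-3b)/5$. At $0.6$, the convex function $\Gamma_{-2/3}(X,X)$ has value $0.2557\ldots>0.2552$ and slope $1.428\ldots$ Since Lemma 4 holds for simple configurations, the tangent at $0.6$ gives
$$2a-3b\le k(\delta-0.069)\qquad\text{for some }k\in[2.7,2.9].$$
As $2a-3b\ge-\delta$, we obtain $\delta\ge0.05$. As $\delta\le0.075$, we obtain $2a-3b\le2\delta-0.132$, which is the first claim. It implies $\delta\ge2.4d$.

Let $f=\delta-a$. Then $S_1=\delta b+(1-b)f$ and $b+f=\delta-d\ge\delta/2$.

If $S_2\le S_0$, then $(\sqrt{S_2}-\sqrt{S_0})^2\le S_0-S_2\le\delta-2b\le2f$. So the left-hand side of the last claim is at least $\delta(b+f)=\delta(\delta-d)\ge2d^2$.

If $S_2>S_0$, we use $S_0\ge a-a^2\ge b-b^2$. This gives $S_2-S_0\le b-cd$ and $(\sqrt{S_2}+\sqrt{S_0})^2\ge5b$. Thus $(\sqrt{S_2}-\sqrt{S_0})^2\le(b-cd)/5\le4\delta(b-cd)$. So the left-hand side is at least $\delta cd\ge2d^2$. □

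### 3.2 Reduction to a Critical Point

For $\rho=0$, Lemma 4 follows from (5).

Let $\rho>0$ and, by symmetry, $x\le y$. The Hermite expansion and Cauchy–Schwarz give $\Gamma_\rho(X,Y)\le XY+\rho\sigma_X\sigma_Y$. Both this bound and $z$ are affine in $\rho$. So it remains to consider the largest admissible value, at which $z=x$ and
$$\rho=\sqrt{\frac{x(1-y)}{y(1-x)}}\le\sqrt{\frac{X(1-Y)}{Y(1-X)}} .$$
There the bound is at most $X$, and (2) applies.

For negative correlations, maximize the continuous function
$$G(x,y,r)=\Gamma_{-r}(X,Y)-\alpha z,\qquad z=xy-r\sigma,\quad\sigma=\sigma_x\sigma_y,$$
over all $(x,y,r)\in[0,1]^3$ with $z\ge\max\{0,x+y-1\}$. Suppose for a contradiction that the maximum exceeds $\delta$, and fix a maximizer with $x\ge y$.

By (5) and $\Gamma_{-r}\le XY$, we have $r>0$ and $\sigma>0$. If $r=1$, the constraints force $x+y=1$, and then $G=d\le\delta$. Thus $x,y,r\in(0,1)$. Decreasing $r$ preserves the constraints, so
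$$\psi_r\le\alpha\sigma .\tag{6}$$

Suppose first that $x=y$. The configuration is not simple, so it is an interior maximum. Hence $\psi_r=\alpha\sigma$. The condition $\partial_r^2G\le0$ gives $t^2\le r(1-r)/(1+r)\le\frac14$.

By (3), the second derivative of $G(x,x,r)$ in $x$ is
$$2(1+r)\Big(\frac{c^2\psi_r}{\varphi(t)^2}-\alpha\Big)=2(1+r)\alpha\Big(\frac{c^2\sigma}{\varphi(t)^2}-1\Big).$$
Using $|X-\frac12|\le|t|/\sqrt{2\pi}\le0.2$, we find
$$c^2\sigma=\frac{c^2}4-\Big(X-\frac12-\frac d2\Big)^2\ge0.174-\frac{t^2}{2\pi}>\frac{1-t^2+t^4/2}{2\pi}\ge\varphi(t)^2 .$$
So this second derivative is positive, which is impossible at a maximum. Therefore $x>y$.

### 3.3 Unequal Marginals

We move $x$ and $y$ in opposite directions while keeping $z$ fixed. This direction is also used in [6], near the two extremal points of Max-2SAT. Put
$$u=\sqrt{xy},\qquad v=\sqrt{(1-x)(1-y)},\qquad\kappa=\frac{(u-v)^2}{2uv},\qquad\lambda=(M^2-\kappa)_+ ,$$
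so that $\sigma=uv$ and $u+v\le1$. Put also
$$\tau=\sqrt{\frac{1-r}{1+r}},\qquad\bar r=\frac r{1-r},\qquad\beta=\frac r{2(1+r)},\qquad I=\int_0^r\psi_{r'}\,dr',$$
as well as $E(\theta)=\exp(-H^2\theta^2/2)$ and $Z=\varphi(M)E(1)$.

**Lemma 7.** *At the maximizer,*
$$c^2\sigma\le\varphi(M)Z\qquad\text{and}\qquad c^2\sigma(1-\lambda\bar r)\le(1-r)\psi_r+(1-\beta)I .$$

*Proof.* Replace $(x,y)$ by $(x+\theta,y-\theta)$ and keep $z$ fixed. For small $|\theta|$ this preserves the constraints. The derivative of $r=(xy-z)/\sigma$ is $-(x-y)(1-r-r\kappa)/\sigma$. By (3), the partial derivatives of $\Gamma_{-r}$ in $X$ and $Y$ are $A=\Phi(M/\tau-\tau H)$ and $B=\Phi(M/\tau+\tau H)$. The derivative of $G$ vanishes, and $X-Y=c(x-y)$. Hence
$$c^2\sigma=(1-\kappa\bar r)\,(1-r)\psi_r\,\frac{X-Y}{B-A}.\tag{7}$$

We have $(1-r)\psi_r=\tau\varphi(M/\tau)ZE(\tau)$ and
$$X-Y=2H\varphi(M)\int_0^1E(\theta)\cosh(MH\theta)\,d\theta,$$
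$$B-A=2\tau H\varphi(M/\tau)\int_0^1E(\tau\theta)\cosh(MH\theta)\,d\theta .$$
The function $E(\theta)/E(\tau\theta)$ decreases, while $\cosh(MH\theta)$ is nondecreasing. By Chebyshev's integral inequality, deleting both $\cosh$ factors can only increase the quotient of the two integrals. Moreover,
$$\int_0^1E(\theta)\,d\theta=\tau\int_0^1E(\tau\theta)\,d\theta+\int_\tau^1E(\theta)\,d\theta\qquad\text{and}\qquad\int_0^1E(\tau\theta)\,d\theta\ge E(\tau).$$
So (7) yields
$$c^2\sigma\le\exp(-\kappa\bar r)\,\varphi(M)Z\Big(\tau E(\tau)+\int_\tau^1E(\theta)\,d\theta\Big).$$
The first claim follows, since $E\le1$.

Now multiply by $\exp(-\lambda\bar r)$. We have $\kappa+\lambda\ge M^2$ and $\exp(-M^2\bar r)\varphi(M)=\varphi(M/\tau)$. Substituting $\theta=\sqrt{(1-r')/(1+r')}$ gives
$$c^2\sigma\exp(-\lambda\bar r)\le(1-r)\psi_r+\int_0^r\frac{f(r')}{1+r'}\,dr',$$
where
$$f(r')=\frac1{2\pi\sqrt{1-r'^2}}\exp\Big(-\frac{M^2}{1-r}-\frac{H^2}{1+r'}\Big).$$
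On $[0,r]$, the function $f$ increases and satisfies $f(r')\le\psi_{r'}$. By Chebyshev's inequality again, the integral is at most $I$ times the average of $1/(1+r')$. By convexity, this average is at most $1-\beta$. □

*Proof (of Lemma 4, concluded).* Write the right-hand side of (5) as $(\alpha-c^2)\sigma+R$. Since $\alpha-c^2=S_0-2S_1+S_2$,
$$R=S_0v^2+S_2u^2-(S_0+S_2)uv+S_1\big(1-(u-v)^2\big).$$
The first three terms sum to at least $-(\sqrt{S_2}-\sqrt{S_0})^2uv$, and $4uv\le1-(u-v)^2$. So Lemma 6 gives
$$R\ge2d^2\big(1-(u-v)^2\big)\ge0 .\tag{8}$$

Let $Q=(c^2-\alpha(1-r))\sigma$. By (4) and (5), the assumption $G>\delta$ means $I<Q-R$. Lemma 7 and (6) now yield
$$c^2\sigma\lambda\bar r\ \ge\ Q-(1-\beta)I\ >\ \max\{R,\beta Q\}.\tag{9}$$
Hence $\lambda>0$, that is, $\kappa<M^2$. We show that $\lambda$ is nevertheless too small for (9).

*Bounding $\lambda$.* We have $X+Y-1=c(x+y-1)+d$. Also,
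$$|x+y-1|=|u^2-v^2|=2\sigma\sqrt{\kappa(\kappa+2)},\qquad|X+Y-1|=\int_{-|M|}^{|M|}\varphi(H+\theta)\,d\theta\ge2|M|Z .$$
Next, $\varphi(M)^2(\kappa+2)\le\varphi(M)^2(M^2+2)\le1/\pi$, and $1/(\pi c^2)\le\frac49$. With $c^2\sigma\le\varphi(M)Z$, these give $|M|\le\frac23\sqrt\kappa+d/(2Z)$. By Cauchy–Schwarz,
$$\lambda\le\frac95\Big(\frac d{2Z}\Big)^2=\frac{0.45\,d^2}{Z^2}.\tag{10}$$

*Bounding $R$ and $Z$.* Lemma 7 also gives $\sigma\le\frac29\exp(-M^2)$. For $\theta\ge0$ we have $\theta e^{-\theta}\le1/e$ and $\theta(\theta+2)e^{-2\theta}\le\frac12$. Since $\kappa<M^2$, it follows that
$$(u-v)^2=2\kappa\sigma\le\tfrac16\qquad\text{and}\qquad|x+y-1|\le\tfrac13 .$$
By the first bound and (8), $R\ge\frac53d^2$. By the second bound and Lemma 6,
$$(X+Y-1)_+-\alpha z\le d+(\delta-a-b)(x+y-1)_+\le\delta-0.044 .$$
So $G>\delta$ and (4) imply
$$0.044<\int_r^1\psi_{r'}\,dr'\le\varphi(0)Z\arccos r\le2\tau\varphi(0)Z .$$
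Therefore $1/Z<18.2\,\tau$.

*The contradiction.* Since $\tau^2\bar r=2\beta$ and $d\le0.031$, inequality (10) gives $\lambda\bar r\le0.288\,\beta$. By (9), $Q<0.288\,c^2\sigma$. Hence
$$1-r>0.712\,\frac{c^2}\alpha\ge0.712\,\frac{(1-2\delta)^2}{1-\delta}>0.556 .$$
Thus $\tau\bar r=r/\sqrt{1-r^2}<\frac12$. Using Lemma 7 and (10) once more, we get
$$c^2\sigma\lambda\bar r\le\varphi(0)\cdot0.45\,d^2\cdot18.2\,\tau\bar r\le1.64\,d^2\le R .$$
This contradicts (9). □

## 4 A Matching Lower Bound

### 4.1 The Function $\alpha$

The formulas at the start of the proof of Lemma 5 show that $g_p(p)/\omega(p)$ is continuous and tends to $1$ at both ends of $(0,1)$. They also show that $q^\star<\frac12$.

**Lemma 8.** *The function $\alpha$ equals $\alpha_0$ on $(0,q^\star]$ and increases strictly on $[q^\star,\frac12]$. Furthermore, $\alpha(\frac12)=\alpha_{\mathrm{LLZ}}$.*

*Proof.* For $q\le q^\star$, the choice $p=q^\star$ in (1) gives $\alpha(q)\le\alpha_0$, and $\eta=0$ gives equality.

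Concavity gives $g_p(P+\theta)\ge(1-\theta)g_p(P)+\theta$ for $\theta\ge0$. So raising the argument by $\theta$ improves a lower bound $\alpha'<1$ on the quotient in (1) to $\alpha'+\theta(1-\alpha')$.

Let $q>q^\star$. For $p\le(q+q^\star)/2$, every $\eta>0$ thus improves uniformly on $\alpha_0$. For larger $p$, the quotient at $\eta=0$ is bounded away from $\alpha_0$, and it changes by $O(\eta)$. Hence $\alpha(q)>\alpha_0$, and the optimal $\eta$ is positive. Keeping this $\eta$ and increasing $q$ raises all arguments by the same positive amount. This proves strict monotonicity.

Austrin's characterization of $\alpha_{\mathrm{LLZ}}$ (see [6, Theorem 3.1]) says the following. For $q=\frac12$ and $\eta=1-\alpha_{\mathrm{LLZ}}$, the infimum in (1) equals $\alpha_{\mathrm{LLZ}}$ and is attained at some $p\in(0,1)$. By (3), it is also attained at $1-p$. The arguments belonging to $p$ and $1-p$ sum to one for every $\eta$, so no other $\eta$ increases both. □

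### 4.2 The Reduction

We use the following form of [4, Theorem 3.1], with correlation $-r_p$.

**Lemma 9 (Austrin and Stanković [4]).** *Let $p\in(0,1)\setminus\{\frac12\}$ be rational and $\epsilon'>0$. There is a polynomial-time reduction from Unique Games, with sufficiently small error parameter, to multigraphs whose vertex weights and edge weights each sum to one. The vertex weights have a polynomially bounded common denominator.*

- *For yes-instances, some vertex set of weight $p$ covers edge weight at least $\omega(p)-\epsilon'$.*
- *For no-instances, every vertex set of weight $P$ covers at most $g_p(P)+\epsilon'$, for every $P$.*

We turn such a graph into a *$p$-block* of clauses. Replace each vertex by a number of variables proportional to its weight. Spread the weight of each edge evenly over the positive clauses between the two groups, and that of each loop over unit clauses.

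Given an assignment, choose each vertex independently, with probability equal to its fraction of ones. The expected covered weight is the value of the assignment. Since $g_p$ is concave, both statements of Lemma 9 carry over to the block, with the fraction of ones in place of the vertex weight.

A $1$-block consists of positive unit clauses of equal weight, one for each variable. It satisfies the same two statements. A $0$-block consists of unused variables.

**Theorem 2.** *For every rational $q\in(0,1]$ and every $\epsilon>0$, it is UG-hard to approximate Max-2SAT-CC with $K=qn$ within $\alpha(q)+\epsilon$. For $q\le\frac12$, this holds even without negations, and also for the exact variant.*

*Proof.* For $q>\frac12$, we use Austrin's theorem [2] that approximating Max-2SAT within $\alpha_{\mathrm{LLZ}}+\epsilon$ is UG-hard. Adding enough unused variables makes the cardinality constraint irrelevant.

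Let $q\le\frac12$, and fix $\alpha'$ with $\alpha(q)<\alpha'<\min\{1,\alpha(q)+\epsilon\}$. Call $p$ *bad* for $\eta$ if
$$g_p\big((1-\eta)p+\eta q\big)<\alpha'\omega(p).$$
Let $A_-$ be the set of all $\eta$ with a bad $p<q$, and $A_+$ the set of those with a bad $p\ge q$. Both sets are open in $[0,1]$, and by (1) they cover it. Also $1\in A_+$, as $p=1$ shows.

If $0\in A_+$, take $\eta=0$, a bad $p_+\ge q$, and $p_-=0$. Otherwise, connectedness gives an $\eta\in A_-\cap A_+$, and we take bad values $p_-<q\le p_+$. By continuity, we may assume that $p_-$ and $p_+$ are rational and different from $\frac12$. (If $q=\frac12$, then $p=\frac12$ is never bad.)

Choose $\nu_-,\nu_+\ge0$ with sum one and $\nu_-p_-+\nu_+p_+=q$. Then $P_\pm=(1-\eta)p_\pm+\eta q$ also satisfy $\nu_-P_-+\nu_+P_+=q$. For $p_i>0$, let $D_i$ be the slope of a supporting line of $g_{p_i}$ at $P_i$. It is positive, because $g_{p_i}(P_i)<1=g_{p_i}(1)$.

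From one Unique Games instance, build a $p_-$-block and a $p_+$-block. Give block $i$ a $\nu_i$ fraction of the variables. If $p_i>0$, give it total clause weight $\nu_i/D_i$. (Rational approximations of these weights cause an arbitrarily small error.) The sums below range over the blocks with $p_i>0$.

For a yes-instance, some assignment with exactly $qn$ ones has value at least $\sum_i\frac{\nu_i}{D_i}\omega(p_i)-O(\epsilon')$.

For a no-instance, consider an assignment with at most $qn$ ones, and let $P_i'$ be its fraction of ones in block $i$. Then $\sum_i\nu_i(P_i'-P_i)\le0$. This also holds when $p_-=0$, because then $P_-=0$. Up to $O(\epsilon')$, the value of the assignment is at most
$$\sum_i\frac{\nu_i}{D_i}g_{p_i}(P_i')\le\sum_i\frac{\nu_i}{D_i}g_{p_i}(P_i)+\sum_i\nu_i(P_i'-P_i)<\alpha'\sum_i\frac{\nu_i}{D_i}\omega(p_i).$$
A sufficiently small $\epsilon'$ proves the theorem. □

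Negating all variables shows that Theorem 1 is also optimal for the exact variant at densities above $\frac12$.

## 5 Conclusions

Under the Unique Games Conjecture, the approximation threshold of Max-2SAT-CC at every rational density $q$ is $\alpha(q)$. A randomized algorithm comes within any fixed $\epsilon$ of it in nearly linear time.

Two questions remain. The first is whether the dependence of the running time on $1/\epsilon$ can be made polynomial. The second is whether the nearly linear running time can be achieved deterministically.
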